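# A Sharp Gain Threshold That Replaces Timescale Separation in Reactive Power Sharing Under Voltage Limits for Sector-Bounded AC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Abdolmaleki, Simpson-Porco, and Bergna-Diaz gave a distributed controller that shares reactive power among inverter-based resources (IBRs) and keeps their voltages within limits. Under a linear matrix inequality (LMI), they proved stability of a reduced model with linearized power flow and a sufficiently fast optimizer. We show that consensus gain can replace optimizer speed. Suppose that the droop-controlled network satisfies a sector condition with angle $\varphi$, and that the consensus gain times the algebraic connectivity is at least $(\sec\varphi-1)/2$. Then the unreduced closed loop is exponentially stable for every dual time constant, provided the primal time constant is small. Under a strong form of the sector condition, all three controller time constants are free. No smaller threshold works for all networks with a given angle: we prove this for every $\varphi$ in the strong form, and for $\varphi\ge\pi/3$ in the reduced model. For linearized power flow, the original LMI and an explicit bound on the frequency time constant imply the sector condition globally. For exact lossy power flow, with equal droop gains and voltage limits within $\pm10\%$, we give explicit sufficient inequalities for the sector condition, for existence of a steady state, and for a region of attraction that is unrestricted in the controller states.

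**Index Terms—** Distributed optimization, inverter-based resources, reactive power sharing, timescale separation, voltage stability.

## I. Introduction

The IBRs of an islanded network should supply reactive power in proportion to their ratings, and their voltages must stay in a prescribed band. These goals can conflict, because sharing is achieved by moving the voltages apart. The controller of [1] resolves the conflict in favor of the band. Each IBR runs a leaky integrator with saturated output, and a distributed primal-dual optimizer supplies its setpoint. Since the optimizer works over a communication network, it is important to know how fast it has to be.

### A. Literature Review and Research Gaps

Theorem 1 of [1] states that, if a certain LMI is feasible, the steady state is exponentially stable for a sufficiently small ratio $\tau_d/\tau_v$ of dual to integrator time constant. The power flow is linearized, and the primal and frequency time constants $\tau_p,\tau_\Omega$ are set to zero. Existence of the steady state is assumed, and the admissible ratio is not quantified. The leakage $\beta$ must make the LMI feasible, although it degrades sharing.

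Later work on this architecture concerns dc networks. Global exponential stability of modified controllers is proved for fast communication [2], slow communication [3], and slow integrators [4], in each case by singular perturbation. Large-signal ac results exist for other controllers. Energy functions cover lossless or uniformly lossy lines [5], and [6] proves boundedness and existence of a steady state for a sampled-data optimizer. Timescale separation has been removed for gradient-based feedback optimization [7], [8], but those results do not address a primal-dual loop around saturated integrators.

We know of no result for the controller of [1] that allows a slow optimizer or treats the exact power flow.

### B. Contributions

We leave the controller unchanged.

***C1)*** Under a sector condition on the network, Theorem 1 gives a gain threshold above which $\tau_d$ is arbitrary, provided $\tau_p/\tau_v$ is small. Under the strong sector condition, $\tau_v$, $\tau_p$, and $\tau_d$ are all arbitrary. Theorem 3 shows that the threshold is sharp over the class of networks with a given angle: for every angle in the strong case, and for angles of at least $\pi/3$ in the reduced model of [1].

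***C2)*** For linearized power flow, Corollary 1 strengthens [1, Theorem 1] under the same LMI. It gives existence, uniqueness, and global exponential stability, with explicit bounds on $\tau_\Omega$, $\tau_p$, and $\tau_d$. The bound on $\tau_d$ disappears above the threshold.

***C3)*** For exact lossy power flow with equal droop gains and limits within $\pm10\%$, Theorem 2 and Proposition 1 give explicit sufficient conditions for large-signal stability. They bound $\tau_\Omega$ from above but put no lower bound on $\beta>0$.

Several tools are borrowed. The integral storage function for the saturation is that of [1]. Conic sectors are due to Zames [9], and the angle of an operator is studied in [10]. Offsetting a lack of passivity by algebraic connectivity appears in [11], and passivity of distributed optimizers is treated in, e.g., [12]. Normalizing power by squared voltage is taken from [13], and the passage from an $L_2$ bound to exponential decay is Datko's argument [14].

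Sections II and III describe the network and the controller. Section IV contains the analysis, Section V two analytical case studies, and Section VI the conclusion.

## II. System Modeling

There are $n\ge2$ IBRs. We write $\mathbf 1$ for the vector of ones, $\Pi=I-\mathbf 1\mathbf 1^\top/n$, $x_{\rm av}=\mathbf 1^\top x/n$, and $\jmath=\sqrt{-1}$. The symbol $|\cdot|$ is the Euclidean or spectral norm, and $\|\cdot\|$ is the $L_2$ norm on $[0,t]$. A bar marks a steady-state value, and $\tilde x=x-\bar x$.

Let $p_i=P_i/S_i$ and $q_i=Q_i/S_i$ be the active and reactive powers of IBR $i$ divided by its rating. In a rotating frame, frequency droop with a positive diagonal gain matrix $m$ gives

$$\dot\theta=\Omega,\qquad \tau_\Omega\dot\Omega=-\Omega-mp. \tag{1}$$

Let $G$ and $B$ be the symmetric reduced conductance and susceptance matrices. Put $Y_{ij}=(B_{ij}-\jmath G_{ij})/S_i$ for $i\ne j$, and $Y_{i0}=-\sum_{j=1}^n(B_{ij}-\jmath G_{ij})/S_i$. With per-unit voltages $V_i$ and $\theta_{ij}=\theta_i-\theta_j$, the *exact power flow* of [1] reads

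$$q_i+\jmath p_i=V_i^2Y_{i0}+\sum_{j\ne i}Y_{ij}\big(V_i^2-V_iV_je^{-\jmath\theta_{ij}}\big). \tag{2}$$

The *linearized power flow* is any affine model

$$p=J^p_\theta\theta+J^p_VV+w_p,\qquad q=J^q_\theta\theta+J^q_VV+w_q \tag{3}$$

with $J^p_\theta\mathbf 1=J^q_\theta\mathbf 1=0$.

## III. Controller Under Study

Let $\mathcal L$ be the Laplacian of a connected, undirected, weighted communication graph, and let $\sigma_2$ be its smallest positive eigenvalue. For positive voltage limits $V_i^\star\pm\Delta_i$, the controller of [1] is

$$V_i=V_i^\star+\Delta_i\tanh(v_i/\Delta_i), \tag{4a}$$

$$T\dot v=\lambda-q-\psi(v), \tag{4b}$$

$$\tau_p\dot\lambda=q-\lambda-k\mathcal L\lambda-\mathcal L\zeta,\qquad \tau_d\dot\zeta=\mathcal L\lambda, \tag{4c}$$

where $T={\rm diag}(T_i)$, $T_i=\tau_v/V_i^\star$, and

$$V_i^\star\psi_i(v_i)=\beta\Delta_i\tanh(v_i/\Delta_i)+\max\{|v_i|/\Delta_i-3,\,0\}\,v_i .$$

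We take $\beta,k,\tau_v,\tau_d>0$ and $\tau_p,\tau_\Omega\ge0$. The reduced model of [1] has $\tau_p=\tau_\Omega=0$.

The closed-loop state is $X=(\Pi\theta,\Pi\Omega,v,\lambda,\Pi\zeta)$, with $\Pi\Omega$ omitted if $\tau_\Omega=0$ and $\lambda$ omitted if $\tau_p=0$. The averages $\theta_{\rm av},\Omega_{\rm av},\zeta_{\rm av}$ do not feed back. The last is constant, and $\Omega_{\rm av}$ converges whenever $X$ does.

## IV. Steady State, Stability Analysis, and Gain Selection

### A. Steady State and Leakage Properties

Steady states correspond one-to-one to solutions $(\Pi\bar\theta,\bar v)$ of

$$\Pi m\bar p=0,\qquad \bar\psi=-\Pi\bar q. \tag{5}$$

The other components are determined by $\Pi\bar\Omega=0$, $\bar\lambda=\bar q_{\rm av}\mathbf 1$, and $\mathcal L\bar\zeta=\Pi\bar q$. Thus $|\bar\psi_i|$ is the sharing error of IBR $i$. The next lemma says that a large sharing error comes with a strong leakage.

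**Lemma 1 (Leakage).** *The slope of $\psi_i$ is bounded below by a positive constant. Moreover, for $v_i\ne\bar v_i$,*

$$\tilde\psi_i/\tilde V_i\ \ge\ \max\{\beta/V_i^\star,\ |\bar\psi_i|/(2\Delta_i)\}. \tag{6}$$

*Proof.* The slope of $V_i^\star\psi_i$ is at least $\beta\,{\rm sech}^2 3$ for $|v_i|<3\Delta_i$ and at least $3$ beyond. The first bound in (6) holds because the second term of $\psi_i$ is nondecreasing.

For the second bound, regard $\psi_i$ as an odd function of $u=V_i-V_i^\star\in(-\Delta_i,\Delta_i)$. We may assume $\bar u>0$. The ratio $\psi_i/u$ is nondecreasing for $u>0$, so the secant slope is at least $\bar\psi_i/\bar u$ when $u\ge0$. When $u<0$, it equals $(\bar\psi_i+|\psi_i|)/(\bar u+|u|)\ge\bar\psi_i/(2\Delta_i)$. ∎

### B. Stability Analysis

#### 1) Sector Condition and Gain Threshold

Let $\xi=\Pi\tilde\theta$. Let $\Theta$ be a neighborhood of $\bar\theta$ that is invariant under common shifts of the angles.

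**Definition 1.** A steady state satisfies the *sector condition* with angle $\varphi\in[0,\pi/2)$ on $\Theta$ if there exist

- a constant $\eta>0$,
- a positive semidefinite quadratic form $W_\theta$ in $(\xi,\Pi\Omega)$, or in $\xi$ alone if $\tau_\Omega=0$, and
- $C^1$ functions $y_i(V_i)$ on the closed voltage bands, with $y_i'>0$ and $y_i(\bar V_i)=0$,

such that along (1), at all states with $\theta\in\Theta$,

$$\dot W_\theta+\tfrac12\cos\varphi\,\big(|\Pi y|^2+|\Pi\tilde q|^2\big)+\eta|(\xi,y)|^2\ \le\ y^\top(\Pi\tilde q+\tilde\psi). \tag{7}$$

The condition is *strong* if, for some $a>0$, (7) still holds after adding $\frac{n}{2a}(\tilde q_{\rm av}-ay_{\rm av})^2$ to its left side.

The definition does not involve $\tau_v,\tau_p,\tau_d,k$, or $\mathcal L$. Without the storage and leakage terms, it forces the angle between $\Pi y$ and $\Pi\tilde q$ to be at most $\varphi$.

Below, $K$ denotes a constant multiple of $|\tilde X(0)|$. The constant may change from line to line, but does not depend on the solution or on $t$. We also use constants $\ell,g>0$ such that, along solutions with $\theta\in\Theta$,

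$$|\tilde q|\le\ell\,|(\xi,y)|,\qquad \|\dot q\|\le g\|\dot V\|+K. \tag{8}$$

Both (2) and (3) are globally Lipschitz for voltages within limits, so $\ell$ exists. We verify the existence of $g$ in each application. Put

$$\varepsilon^\star=\frac{\eta}{g\,\ell\,\max_iV_i^\star}.$$

The gain threshold is

$$k\sigma_2\ \ge\ \tfrac12(\sec\varphi-1). \tag{9}$$

**Theorem 1 (Exponential Stability).** *Consider (1) and (4) with power flow (2) or (3). Let a steady state satisfy the sector condition with angle $\varphi$ on $\Theta$, and assume one of the following:*

*(a) the sector condition is strong and (9) holds;*

*(b) (8) and (9) hold, and $2\tau_p<\varepsilon^\star\tau_v$;*

*(c) (8) holds and $\tau_p+\tau_d/\sigma_2^2<\varepsilon^\star\tau_v$.*

*Then there is $C>0$ such that every solution satisfies*

$$|\tilde X(t)|\le Ce^{-t/C}|\tilde X(0)| \tag{10}$$

*for as long as $\theta$ stays in $\Theta$. In particular, the steady state is exponentially stable and is the only one with angles in $\Theta$.*

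*Proof.* Steps 1 and 2 show that $\|(\xi,y)\|\le K$. Step 3 deduces (10).

*Step 1: dissipation.* Let $\kappa=k\sigma_2$ and $e=\lambda-q_{\rm av}\mathbf 1$. Define

$$W_v=\sum_iT_i\int_{\bar v_i}^{v_i}y_i(V_i(u))\,du,\qquad W_\perp=\tfrac12\big(\tau_p|\Pi\tilde\lambda|^2+\tau_d|\Pi\tilde\zeta|^2\big).$$

Both are nonnegative and initially at most $K^2$. By (4),

$$\dot W_v=y^\top e-y^\top(\Pi\tilde q+\tilde\psi),\qquad \dot W_\perp\le e^\top\Pi\tilde q-(1+\kappa)|\Pi e|^2. \tag{11}$$

Put $\varsigma=(1+2\kappa)/(2+2\kappa)\in[\frac12,1)$. Adding the two relations and maximizing over $\Pi e$ gives

$$\dot W_v+\dot W_\perp\le\frac{|\Pi y|^2+|\Pi\tilde q|^2}{4(1+\kappa)}-\varsigma\,y^\top\Pi\tilde q-y^\top\tilde\psi+ny_{\rm av}e_{\rm av}.$$

Condition (9) is equivalent to $1/(4+4\kappa)\le\frac12\varsigma\cos\varphi$, and $y^\top\tilde\psi\ge0$. Hence (7) and (9) imply that $W=\varsigma W_\theta+W_v+W_\perp$ satisfies

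$$\dot W\le-\tfrac12\eta|(\xi,y)|^2+ny_{\rm av}e_{\rm av}. \tag{12}$$

In case (a), we may also subtract $\frac n{4a}(\tilde q_{\rm av}-ay_{\rm av})^2$ from the right side. For $W_0=n\tau_p\tilde\lambda_{\rm av}^2/(2a)$,

$$\dot W_0+ny_{\rm av}e_{\rm av}=\frac na(\tilde\lambda_{\rm av}-ay_{\rm av})(\tilde q_{\rm av}-\tilde\lambda_{\rm av})\le\frac n{4a}(\tilde q_{\rm av}-ay_{\rm av})^2 .$$

So $\dot W+\dot W_0\le-\frac12\eta|(\xi,y)|^2$, and $\|(\xi,y)\|\le K$ in case (a).

*Step 2: tracking error.* The derivative of $\tau_p|\tilde\lambda|^2+\tau_d|\Pi\tilde\zeta|^2$ is at most $2\tilde\lambda^\top(\tilde q-\tilde\lambda)\le|\tilde q|^2-|\tilde q-\tilde\lambda|^2$. Therefore $\|\tilde\lambda-\tilde q\|\le\|\tilde q\|+K$.

Since $0<dV_i/dv_i\le1$,

$$T_i\dot V_i^2\le T_i\dot V_i\dot v_i=\dot V_i(\tilde\lambda_i-\tilde q_i)-\frac d{dt}\int_{\bar v_i}^{v_i}(\psi_i(u)-\bar\psi_i)\,{\rm sech}^2(u/\Delta_i)\,du .$$

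The integral is nonnegative. Its integrand is globally Lipschitz and vanishes at $\bar v_i$, so it is initially at most $K^2$. Thus $\|\dot V\|\le\|\tilde q\|/\min_iT_i+K$, and (8) gives

$$\|\dot q\|\le\frac{\eta}{\varepsilon^\star\tau_v}\|(\xi,y)\|+K. \tag{13}$$

Next, $\tau_p\dot e_{\rm av}+e_{\rm av}=-\tau_p\dot q_{\rm av}$. Along an eigenvector of $\mathcal L$ with eigenvalue $\sigma>0$, the stable transfer function from $\dot q$ to $e$ is

$$\frac1{\tau_ps^2+(1+k\sigma)s+A},\qquad A=\sigma^2/\tau_d .$$

At $s=\jmath\omega$, the squared modulus of its denominator is at least $(A-\tau_p\omega^2)^2+\omega^2$. This is at least $A^2$ if $2\tau_pA\le1$, and at least $A/(2\tau_p)$ otherwise. The gain is therefore at most $\tau_p+1/A$, and

$$\sqrt n\,\|e_{\rm av}\|\le\tau_p\|\dot q\|+K,\qquad \|e\|\le(\tau_p+\tau_d/\sigma_2^2)\|\dot q\|+K. \tag{14}$$

In case (b), integrate (12). In case (c), integrate $\dot W_\theta+\dot W_v\le-\eta|(\xi,y)|^2+y^\top e$, which follows from (7) and (11). By (13) and (14), in both cases the quadratic contribution of the last term is strictly smaller than the dissipation. Hence $\|(\xi,y)\|^2\le K\|y\|+K^2$, so $\|(\xi,y)\|\le K$.

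*Step 3: exponential decay.* We now have $\|\tilde p\|+\|\tilde q\|\le K$. The pair $(\tilde\lambda,\Pi\tilde\zeta)$ and the vector $\Pi\Omega$ are outputs of stable linear systems driven by $\tilde q$ and $\tilde p$. Their $L_2$ norms, and the suprema of those that are states, are thus at most $K$. By Lemma 1, for some $c_\psi>0$,

$$\tfrac12\tfrac d{dt}\tilde v^\top T\tilde v\le-c_\psi|\tilde v|^2+|\tilde v||\tilde\lambda-\tilde q|,$$

which gives both bounds for $\tilde v$. Finally, $\frac d{dt}|\xi|^2\le2|\xi||\Pi\Omega|$. So $\sup|\tilde X|+\|\tilde X\|\le C_1|\tilde X(0)|$ for a constant $C_1$.

By time invariance, $|\tilde X(t)|\le C_1|\tilde X(t')|$ for $t'\le t$. Squaring and integrating over $t'$ gives $t|\tilde X(t)|^2\le C_1^4|\tilde X(0)|^2$. The error therefore halves over every interval of length $4C_1^4$, which proves (10).

By (10), solutions that start near $\bar X$ never leave $\Theta$. Applying (10) to a constant solution gives uniqueness. ∎

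#### 2) Linearized Power Flow

Under (3), $\tilde q$ and $F=-\Pi m\tilde p$ are linear in $(\xi,\tilde V)$. The elimination of the dual variable in [1] amounts to setting $\lambda=q_{\rm av}\mathbf 1$. Up to a change of angle coordinates, the LMI of [1, Theorem 1] therefore asks for $\mathcal P\succ0$, a diagonal $\mathcal D\succ0$, and $\eta_0>0$ such that

$$\xi^\top\mathcal PF-y^\top\Pi\tilde q-\beta\tilde V^\top\mathcal D\tilde V\le-\eta_0|(\xi,y)|^2 \tag{15}$$

for all $\xi\perp\mathbf 1$ and all $\tilde V$, where $y=\mathcal D\,{\rm diag}(V_i^\star)\tilde V$. Write $|x|_{\mathcal P}^2=x^\top\mathcal Px$, and choose $\ell_0$ with $|F|_{\mathcal P}^2\le\ell_0|(\xi,y)|^2$.

**Corollary 1 (Global Stability Under the LMI).** *Assume (3), (15), and $\tau_\Omega<\eta_0/\ell_0$. For all $w_p,w_q$, there is exactly one steady state. It satisfies the sector condition on $\mathbb R^n$ with*

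$$\eta=\tfrac12(\eta_0-\tau_\Omega\ell_0),\qquad \cos\varphi=\min\{1,\ 2\eta/(1+\ell^2)\}.$$

*In (8), $g$ can be any positive upper bound on the $H_\infty$ norm of (1), (3) from $V$ to $q$, which is finite. In cases (b) and (c) of Theorem 1, the steady state is globally exponentially stable.*

*Proof.* Setting $\tilde V=0$ in (15) shows that $\Pi mp=0$ determines $\Pi\theta$ as an affine function of $V$. With this choice of angles, $v\mapsto\psi^{-1}(-\Pi q)$ is continuous and has bounded range. Brouwer's theorem gives a fixed point, which solves (5).

Take $W_\theta=\frac12|\xi+\tau_\Omega\dot\xi|_{\mathcal P}^2+\frac12\tau_\Omega^2|\dot\xi|_{\mathcal P}^2$. Then

$$\dot W_\theta=\xi^\top\mathcal PF+\tau_\Omega\big(2\dot\xi^\top\mathcal PF-|\dot\xi|_{\mathcal P}^2\big)\le\xi^\top\mathcal PF+\tau_\Omega|F|_{\mathcal P}^2 .$$

By (6), $\beta\tilde V^\top\mathcal D\tilde V\le y^\top\tilde\psi$. So (15) gives $\dot W_\theta+2\eta|(\xi,y)|^2\le y^\top(\Pi\tilde q+\tilde\psi)$, and (7) follows from the choice of $\varphi$.

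With $\tilde V=0$, the same inequality shows that the linear angle subsystem is Hurwitz. Differentiating that subsystem in time gives (8). Theorem 1 now applies. It also gives uniqueness for all time constants, since (5) does not depend on them. ∎

Theorem 1 of [1] follows from case (c) with $\tau_p=\tau_\Omega=0$. The admissible ratio $\tau_d/\tau_v<\sigma_2^2\varepsilon^\star$ is independent of $\tau_v$, $k$, and the intercepts $w_p,w_q$.

#### 3) Exact Power Flow

**Assumption 1.** The power flow is (2), the droop gains equal a common scalar $m$, and all voltage limits lie in $[1-\delta,1+\delta]$ with $\delta\le0.1$.

For $\gamma>0$, let $\Theta_\gamma$ be the set where $|\theta_{ij}|\le\gamma$ whenever $Y_{ij}\neq0$. Define the complex matrix $N$ by $(Nx)_i=\sum_{j\ne i}Y_{ij}(x_i-x_j)$, and put $d_i=\sum_{j\ne i}|Y_{ij}|$. Let $\nu^2$ be the largest eigenvalue of the Laplacian with edge weights $d_i|Y_{ij}|+d_j|Y_{ji}|$, and set

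$$R=\nu\sqrt{(4\delta)^2+(1.6\gamma)^2}.$$

For a steady state, write $\alpha_Q=\bar q_{\rm av}$, $\alpha=\alpha_Q+\jmath\bar p_{\rm av}$, and $\bar e=\max_i|\bar q_i-\alpha_Q|$. We use the error coordinates

$$h_i=\tfrac12(V_i^2/\bar V_i^2-1),\qquad x=h+\jmath\tilde\theta .$$

In these coordinates the remainder $r$ below depends only on differences between buses. This is why no lower bound on $\beta$ will be needed.

**Lemma 2 (Exact Error Model).** *Under Assumption 1, if $\bar\theta,\theta\in\Theta_\gamma$, then*

$$\tilde q+\jmath\tilde p=Nx+2\alpha h+r-w, \tag{16}$$

*where $|r|\le R|\Pi x|$, $w$ is real, and $|w|^2\le9.9\,\delta\bar e\,h^\top\tilde\psi$.*

*Proof.* Let $f_i=V_i/\bar V_i$. Subtract from (2) its steady-state version multiplied by $f_i^2=1+2h_i$. All terms in $V_i^2$ cancel. Since $\bar q_i+\jmath\bar p_i=\alpha-\bar\psi_i$ by (5),

$$\tilde q_i+\jmath\tilde p_i=2(\alpha-\bar\psi_i)h_i+\sum_{j\ne i}Y_{ij}\big[f_i^2\bar V_i\bar V_je^{-\jmath\bar\theta_{ij}}-V_iV_je^{-\jmath\theta_{ij}}\big].$$

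The bracket equals $A(h_i-h_j)+\jmath A'\tilde\theta_{ij}$, where

$$A=\frac{2f_i\bar V_i\bar V_j}{f_i+f_j}e^{-\jmath\bar\theta_{ij}},\qquad A'=V_iV_j\int_0^1e^{-\jmath(\bar\theta_{ij}+u\tilde\theta_{ij})}du .$$

From $2/|A|=1/(\bar V_i\bar V_j)+V_j/(V_i\bar V_j^2)$ we obtain $(1-\delta)^3\le|A|\le(1+\delta)^3$. The inequality $|\varrho e^{\jmath\vartheta}-1|^2\le(\varrho-1)^2+\varrho\vartheta^2$ then gives

$$|A-1|^2\le(3.31\delta)^2+1.331\gamma^2,\qquad |A'-1|^2\le(2.1\delta)^2+1.21\gamma^2 .$$

The sum is at most $\epsilon^2=(4\delta)^2+(1.6\gamma)^2$. So the bracket differs from $x_i-x_j$ by at most $\epsilon|x_i-x_j|$. Let $r$ collect these differences. By the Cauchy–Schwarz inequality,

$$|r|^2\le\epsilon^2\sum_id_i\sum_{j\ne i}|Y_{ij}||x_i-x_j|^2\le R^2|\Pi x|^2 .$$

Finally, $w_i=2\bar\psi_ih_i$. Since $\tilde V_i/h_i=2\bar V_i^2/(V_i+\bar V_i)\ge(1-\delta)^2$, (6) gives $|\bar\psi_i|h_i^2\le2\delta(1-\delta)^{-2}h_i\tilde\psi_i$. The bound on $w$ follows from $|\bar\psi_i|\le\bar e$ and $8/0.81<9.9$. ∎

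For design constants $b>0$ and $c\ge0$, put $c_1=\max\{1,c\}$ and define $\mu\ge0$ by

$$\mu^2=\frac{\big(|\Pi N-b\Pi|+2|\alpha|+R\big)^2+c\big(|\mathbf 1^\top N|/\sqrt n+R\big)^2}{b^2-5c_1b\,\delta\bar e}. \tag{17}$$

**Theorem 2 (Sector Condition for Exact Power Flow).** *Under Assumption 1, consider a steady state with $\bar\theta$ interior to $\Theta_\gamma$. Suppose that the denominator in (17) is positive and that, for some $\varphi\in(0,\pi/2)$,*

$$\mu<\sin\varphi,\qquad 2\tau_\Omega mb\,(1-\cos\varphi)\le1. \tag{18}$$

*Then (8) and the sector condition with angle $\varphi$ hold on $\Theta_\gamma$. If also $\alpha_Q>0$ and $c\ge b/(2\alpha_Q)$, the condition is strong. In that case (9) implies (10) for all $\tau_v,\tau_d>0$ and $\tau_p\ge0$.*

*Proof.* Define

$$D_q=\Pi\tilde q-b\Pi h,\qquad D_p=\Pi\tilde p-b\xi,\qquad D_0=\sqrt n\,(\tilde q_{\rm av}-2\alpha_Qh_{\rm av}).$$

By (16),

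$$D_q+\jmath D_p=(\Pi N-b\Pi)x+2\alpha\Pi h+\Pi(r-w),\qquad D_0={\rm Re}\,\mathbf 1^\top(Nx+r-w)/\sqrt n .$$

Let $u=5c_1\delta\bar e/b\in[0,1)$. Since $N=N\Pi$, the triangle inequality and Lemma 2 give

$$|(D_q,D_p,\sqrt c\,D_0)|\le\sqrt{1-u}\;\mu b|\Pi x|+\sqrt u\,\big(1.98\,b\,h^\top\tilde\psi\big)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$|D_q|^2+|D_p|^2+cD_0^2\le\mu^2b^2|\Pi x|^2+1.98\,b\,h^\top\tilde\psi. \tag{19}$$

The angles obey $\tau_\Omega\ddot\xi+\dot\xi+mb\xi=-mD_p$. Put $b'=b(1-\cos\varphi)$ and

$$W_1=\frac bm|\xi|^2+\frac{2\tau_\Omega b'}m\xi^\top\dot\xi+\frac{\tau_\Omega}{m^2}|\dot\xi|^2 .$$

This form is positive semidefinite, because (18) implies $\tau_\Omega mb'^2\le b$. Direct expansion gives

$$\dot W_1=|D_p|^2-b^2\sin^2\!\varphi\,|\xi|^2-\frac{1-2\tau_\Omega mb'}{m^2}|\dot\xi|^2-\Big|D_p+b'\xi+\frac{\dot\xi}m\Big|^2. \tag{20}$$

Drop the last two terms, insert (19), and expand $|D_q|^2$. Using $|\Pi x|^2=|\Pi h|^2+|\xi|^2$, we get

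$$\begin{aligned}\dot W_1&+|\Pi\tilde q|^2+b^2\cos^2\!\varphi\,|\Pi h|^2+cD_0^2\\&+\big[(\sin^2\varphi-\mu^2)b^2|\Pi x|^2+0.02\,b\,h^\top\tilde\psi\big]\le2b\,h^\top(\Pi\tilde q+\tilde\psi).\end{aligned}$$

By (6), the bracket is at least a positive multiple of $|(\xi,h)|^2$. Multiplying by $\frac12\cos\varphi$ gives (7) with $y=b\cos\varphi\,h$ and $W_\theta=\frac12\cos\varphi\,W_1$. If $\alpha_Q>0$ and $c\ge b/(2\alpha_Q)$, the term in $D_0$ gives the strong condition with $a=2\alpha_Q/(b\cos\varphi)$.

To prove (8), differentiate (2). The coefficient $V_iV_je^{-\jmath\theta_{ij}}$ satisfies the same bound as $A'$, so $|\dot D_p|\le\mu b|\dot\xi|+C_2|\dot V|$ for a constant $C_2$. Applying (20) to the differentiated angle equation gives $b\sin\varphi\,\|\dot\xi\|\le\|\dot D_p\|+K$. Since $\mu<\sin\varphi$, this bounds $\|\dot\xi\|$, and hence $\|\dot q\|$, as in (8). ∎

It remains to produce a steady state and to bring the angles into $\Theta_\gamma$. Let $|\cdot|_\circ$ be a seminorm with kernel ${\rm span}\{\mathbf 1\}$ such that $|\theta_{ij}|\le|\theta|_\circ$ for all $i,j$. Examples are $\max_i\theta_i-\min_i\theta_i$ and $\sqrt2|\Pi\theta|$. For $b_0>0$, let

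$$\Phi(\varrho)=\max\big\{|\theta-p/b_0|_\circ:\ |\theta|_\circ\le\varrho,\ |V_i-V_i^\star|\le\Delta_i\big\}.$$

Put $\Lambda=1$ if $4\tau_\Omega mb_0\le1$, and $\Lambda=\coth\big(\pi/(2\sqrt{4\tau_\Omega mb_0-1})\big)$ otherwise.

**Proposition 1 (Existence and Region of Attraction).** *Under Assumption 1, let $\gamma\le\gamma_1$ and suppose that $\Lambda\Phi(\varrho)<\varrho$ on $[\gamma,\gamma_1]$. Then a steady state with $|\bar\theta|_\circ<\gamma$ exists. Every solution with*

$$\Lambda\max\{|\theta(0)|_\circ,\Phi(\gamma_1)\}+\tau_\Omega|\Omega(0)|_\circ<\gamma_1 \tag{21}$$

*eventually stays in $\Theta_\gamma$. If Theorem 1 applies on $\Theta_\gamma$, these solutions converge exponentially, whatever $v(0),\lambda(0),\zeta(0)$ are.*

*Proof.* The map $(\theta,v)\mapsto(\Pi(\theta-p/b_0),\psi^{-1}(-\Pi q))$ sends the product of $\{\theta\perp\mathbf 1:|\theta|_\circ\le\gamma\}$ and a large box into itself. A Brouwer fixed point solves (5) and has $|\bar\theta|_\circ\le\Phi(\gamma)<\gamma$.

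Solutions exist for all $t\ge0$, because $p$ and $q$ are bounded. Let $f$ be the impulse response of $mb_0/(\tau_\Omega s^2+s+mb_0)$, so $\int f=1$. Either $f\ge0$, or its successive half-waves shrink by the factor $\exp(-\pi/\sqrt{4\tau_\Omega mb_0-1})$. In both cases $\int|f|=\Lambda$.

Put $d(t)=\Pi(\theta-p/b_0)$ for $t\ge0$ and $d(t)=\Pi\theta(0)$ for $t<0$. Then

$$\Pi\theta(t)=\int_0^\infty f(u)\,d(t-u)\,du+f_1(t)\,\Pi\Omega(0),\qquad f_1=\frac{\tau_\Omega f}{mb_0}.$$

The quantity $(f_1+\tau_\Omega\dot f_1)^2+\tau_\Omega mb_0f_1^2$ is nonincreasing from $\tau_\Omega^2$. Hence $|f_1+\tau_\Omega\dot f_1|\le\tau_\Omega$, and $f_1(0)=0$ gives $|f_1|\le\tau_\Omega$. By (21), $|\theta|_\circ$ cannot reach $\gamma_1$.

Since $\Phi$ is continuous and nondecreasing, $\varrho=\limsup_{t\to\infty}|\theta|_\circ$ satisfies $\varrho\le\Lambda\Phi(\varrho)$. Therefore $\varrho<\gamma$. ∎

#### 4) Sharpness of the Threshold

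**Theorem 3 (Instability Below the Threshold).** *Let $0<\varphi<\pi/2$ and $0<\kappa<\frac12(\sec\varphi-1)$. In each case below there are a lossless network with power flow (2) and $\tau_\Omega=0$, a controller with $k\sigma_2=\kappa$, and a steady state with the stated properties.*

1. *The ratings are equal, the strong sector condition holds with angle $\varphi$, and the steady state is unstable for some $\tau_v,\tau_p,\tau_d>0$.*
2. *If $\varphi\ge\pi/3$: the sector condition holds with angle $\varphi$, the linearized power flow satisfies the LMI (15), and the steady state is unstable for $\tau_p=0$ and all large $\tau_d$.*

*Proof.* Choose $\varphi'<\varphi$ close to $\varphi$, so that $\kappa<\frac12(\sec\varphi'-1)$.

*Common construction.* Split the IBRs into groups $U_+,U_-,Z_+,Z_-$ with $|U_+|=|U_-|$ and $|Z_+|=|Z_-|$. Write $U=U_+\cup U_-$ and $Z=Z_+\cup Z_-$. Let $x_1=\mathbf 1_{U_+}-\mathbf 1_{U_-}$ and $x_2=\mathbf 1_{Z_+}-\mathbf 1_{Z_-}$. Let $\mathcal A$ be the projection that averages over each of $U_+\cup Z_+$ and $U_-\cup Z_-$. We will choose a real $N$ such that

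- $|\Pi N-b\Pi|=b\sin\varphi'$ for some $b>0$,
- $N$ preserves the plane spanned by $x_1,x_2$, and
- the angle between $x_1$ and $Nx_1$ is $\varphi'$.

The unit bisector $z$ of this angle then satisfies

$$\frac{(z^\top x_1)(z^\top Nx_1)}{x_1^\top Nx_1}=\frac{\cos^2(\varphi'/2)}{\cos\varphi'}>1+\kappa. \tag{22}$$

Take $V_i^\star=1$, $\Delta_i=\gamma=\delta$, and $\bar\theta=0$. Let $\bar v_i=0$ on $U$ and $\bar v_i=\pm v_0\delta$ on $Z_\pm$, with $v_0>3$. Then $\mathbf 1^\top\bar\psi=0$. Choose real $Y_{i0}$ so that $\bar q_i=\sqrt\delta-\bar\psi_i$. This solves (5), with $\alpha=\sqrt\delta$ and $\bar e,R=O(\delta)$.

As $\delta\to0$, we have $\mu\to\sin\varphi'$ for $c=0$. If $\mathbf 1^\top N=0$, the same holds for $c=b/(2\alpha_Q)$. So Theorem 2 supplies the required sector conditions for small $\delta$.

At this steady state the linearized angle and voltage dynamics decouple, and $\partial q/\partial V\to N$. The limiting voltage equation is

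$$\tau_v\dot{\tilde V}=E\big(\tilde\lambda-(N+\Gamma)\tilde V\big). \tag{23}$$

Here $E$ and $\Gamma$ are diagonal. Their entries are $1$ and $\beta$ on $U$, and ${\rm sech}^2v_0$ and $\beta+(2v_0-3)\cosh^2v_0$ on $Z$. Eigenvalues with positive real part persist under small perturbations. It thus suffices to find one for (23) coupled with (4c) and $\tilde q=N\tilde V$.

*Case 1.* Take $\sin\varphi'$ rational, let $\chi=(1+\sin\varphi')/(1-\sin\varphi')=|U|/|Z|$, and put

$$N=\Pi+(\chi-1)(I-\mathcal A).$$

This is a symmetric graph Laplacian with nonzero eigenvalues $1$ and $\chi$. The three properties hold with $b=(1+\chi)/2$, because $x_1^\top Nx_1=\frac{2\chi}{1+\chi}|x_1|^2$ and $|Nx_1|^2=\chi|x_1|^2$.

The transfer matrix of (23) from $\tilde\lambda$ to $\tilde q$ is $M(s)=N(N+\Gamma+s\tau_vE^{-1})^{-1}$. As $\beta\to0$ and $v_0\to\infty$, the matrix $(N+\Gamma)^{-1}$ tends to $N_{UU}^{-1}$ padded with zeros. Hence $z^\top M(0)z$ tends to the left side of (22). Fix $\beta$ and $v_0$, and then a small $\tau_v$, so that ${\rm Re}\,z^\top M(\jmath)z>1+\kappa$.

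Let $k=\kappa$ and $\mathcal L=\Pi+(\Pi-zz^\top)/n$. Its off-diagonal entries are negative, and $\sigma_2=1$ is a simple eigenvalue with eigenvector $z$. Set $\tau_p=1/\epsilon$, $\tau_d=\epsilon$, and $\zeta'=\epsilon\Pi\tilde\zeta$. Then

$$\dot{\tilde\lambda}=-\mathcal L\zeta'+\epsilon(N\tilde V-\tilde\lambda-k\mathcal L\tilde\lambda),\qquad \dot\zeta'=\mathcal L\tilde\lambda .$$

The matrix $E(N+\Gamma)$ has real spectrum, so $\jmath$ is a simple closed-loop eigenvalue at $\epsilon=0$. Its right eigenvector has $\tilde\lambda=z$, $\zeta'=-\jmath z$, and $N\tilde V=M(\jmath)z$. In the order $(\tilde V,\tilde\lambda,\zeta')$, its left eigenvector is $(0,z^\top,\jmath z^\top)$. The derivative of the eigenvalue in $\epsilon$ is therefore

$$\tfrac12\big(z^\top M(\jmath)z-1-\kappa\big).$$

This has positive real part, which gives instability for small $\epsilon>0$.

*Case 2.* Take $\varrho=\cos\varphi'\le0.6$ rational, and let $|Z|/|U|=(1-\varrho)/(1+\varrho)=\tan^2(\varphi'/2)$. Put $\varrho_1=\varrho(1+\varrho)<1$. Writing ${\rm av}_S$ for the average over a set $S$, define

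$$(Nx)_i=\begin{cases}\varrho^2(x_i-{\rm av}_Ux),&i\in U,\\[2pt] x_i-\frac{1-\varrho_1}2{\rm av}_{U_\pm}x-\frac{1+\varrho_1}2{\rm av}_{U_\mp}x,&i\in Z_\pm.\end{cases}$$

This is the limit, as $\epsilon\to0$, of the matrices of connected lossless networks. Give $U$ rating $1$ and $Z$ rating $\epsilon$, and set $B_{ij}=B_{ji}=-S_iN_{ij}$ for $j\in U$ and $i\ne j$. All inequalities we need are strict, so we may work with the limit.

We have $Nx_1=\varrho^2x_1+\varrho_1x_2$, $Nx_2=x_2$, and $\varrho_1|x_2|=\varrho\sin\varphi'\,|x_1|$. So the angle is $\varphi'$, the bisector is $z=(x_1+x_2)/\sqrt n$, and $\Pi N-\Pi$ has norm $\sin\varphi'$ on the plane. On the orthogonal complement of the plane, $\Pi N-\Pi$ is $-\sin^2\varphi'$ times the projection onto vectors supported in $U$ with zero sum on each of $U_\pm$. The three properties thus hold with $b=1$. Since $|\Pi N-\Pi|<1$ and $\beta>0$, (15) holds with $\mathcal P=\mathcal D=I$.

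Let $k=\kappa$ and $\mathcal L=\Pi+u(I-\mathcal A)$ with $u>0$. Then $\sigma_2=1$, with eigenvector $z$. At $\tau_p=0$ and $1/\tau_d=0$, the closed loop is block triangular, with voltage block

$$-E(H+\Gamma)/\tau_v,\qquad H=N-(I+k\mathcal L)^{-1}N .$$

This block preserves the plane. On the plane, $(I+k\mathcal L)^{-1}\to zz^\top/(1+\kappa)$ as $u\to\infty$. So (22) gives $x_1^\top Hx_1<0$ for large $u$. For small $\beta$ and large $v_0$, the restriction of $H+\Gamma$ to the plane then has negative determinant. The block therefore has a positive eigenvalue, which persists for all small $1/\tau_d$. ∎

### C. Guidance on Parameter Selection

1. $(k,\tau_d)$: Obtain $\varphi$ from Corollary 1 or Theorem 2 and select $k$ by (9). In cases (a) and (b), $\tau_d$ can then be as large as desired. The convergence rate still depends on it.
2. $(\tau_p,\tau_v)$: Both are free under the strong condition. Theorem 2 provides that condition only for net inductive loading. Otherwise, take $2\tau_p<\varepsilon^\star\tau_v$.
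3. $(\beta,\tau_\Omega)$: The leakage affects (17) only through $\alpha$ and $\bar e$, which can be bounded over $\Theta_\gamma$ and the voltage band. In case (a), $\beta$ can thus be selected for sharing accuracy. In cases (b) and (c), a smaller $\beta$ may reduce $\varepsilon^\star$. The bounds on $\tau_\Omega$ involve no other time constant.

## V. Case Studies

### A. Case Study 1: Arbitrary Topology and Losses at Light Load

Let the ratings be equal, and let the $B_{ij}\ge0$, $i\neq j$, define a connected graph. The line conductances are arbitrary. Then ${\rm Re}\,x^*Nx=x^*({\rm Re}\,N)x$ is positive definite on $\mathbf 1^\perp$, so $\mu_0=|N-b\Pi|/b<1$ for large $b$.

**Corollary 2.** *For such a network under Assumption 1, fix $b>0$ and $\varphi\in(0,\pi/2)$ with $\mu_0<\sin\varphi$, and let $4\tau_\Omega mb\le1$. Let $\delta\le\epsilon$ and $Y_{i0}=\epsilon\hat Y_i$, where ${\rm Re}\,\hat Y_{\rm av}>0$. For all sufficiently small $\epsilon$, an exponentially stable steady state exists for every $\beta,\tau_v,\tau_d>0$, every $\tau_p\ge0$, and every gain and graph satisfying (9).*

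*Proof.* Take $|\cdot|_\circ=\sqrt2|\Pi\cdot|$ and $b_0=b$. Then $\Lambda=1$ and $\Phi(\varrho)\le\mu_0\varrho+O(\epsilon+\varrho^2)$. So Proposition 1 applies with $\gamma=O(\epsilon)$ and a small fixed $\gamma_1$.

The line terms of (2) sum to $\sum_{i<j}Y_{ij}|V_ie^{\jmath\theta_i}-V_je^{\jmath\theta_j}|^2=O(\epsilon^2)$. Hence $\alpha=\epsilon\hat Y_{\rm av}+O(\epsilon^2)$ and $\bar e,R=O(\epsilon)$, uniformly in $\beta$. With $c=b/(2\alpha_Q)=O(1/\epsilon)$ and $\mathbf 1^\top N=0$, we get $\mu\to\mu_0$. Theorem 2 applies. ∎

For lossless lines, let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of $N$. The best $b$ gives $\mu_0=(\chi-1)/(\chi+1)$, and the gain requirement becomes

$$k\sigma_2>\frac{(\sqrt\chi-1)^2}{4\sqrt\chi}.$$

In this regime, the value $k\sigma_2=10$ used in [1] covers every $\chi\le1700$.

### B. Case Study 2: Any Number of Parallel IBRs at Heavy Load

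Let $Y_{ij}=(8+2\jmath)/n$ for all $i\neq j$. This describes equally rated IBRs joined to a common bus by equal lines with $R/X=1/4$. Let the local loads satisfy ${\rm Re}\,Y_{i0}\in[0.4,0.8]$ and ${\rm Im}\,Y_{i0}\in[0.3,0.5]$. Take equal droop gains, $\delta=0.02$, and $\tau_\Omega m\le0.05$.

Use $|\theta|_\circ=\max_i\theta_i-\min_i\theta_i$ and $b_0=8$, so that $\Lambda\le1.04$. By (2),

$$\begin{aligned}p_i-8(\theta_i-\theta_{\rm av})={}&V_i^2\,{\rm Im}\,Y_{i0}+2V_i(V_i-V_{\rm av})\\&+\frac1n\sum_j\big[8(V_iV_j\sin\theta_{ij}-\theta_{ij})+2V_iV_j(1-\cos\theta_{ij})\big].\end{aligned}$$

The first two terms vary over $i$ by at most $0.233$ and $0.085$. Also, $|V_iV_j\sin\theta_{ij}-\theta_{ij}|\le0.0404\varrho+\varrho^3/6$ when $|\theta|_\circ\le\varrho$. Therefore

$$8\Phi(\varrho)\le0.32+0.65\varrho+1.05\varrho^2+2.67\varrho^3 .$$

This convex bound gives $\Phi(0.05)\le0.045$ and $\Phi(1.3)\le1.2$. So Proposition 1 applies with $\gamma=0.05$ and $\gamma_1=1.3$.

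At the steady state, the voltage phasors differ by at most $0.065$. The sum of the line terms at each bus thus has modulus at most $0.55$. The average of these sums is a nonnegative multiple of $8+2\jmath$ with modulus at most $0.018$. It follows that $\alpha_Q\ge0.384$, $|\alpha|\le1$, and $\bar e\le1.1$.

Moreover, $N=(8+2\jmath)\Pi$ and $\nu^2\le136$, so $R\le1.32$. With $b=10$ and $c=13.1$,

$$\mu^2\le\frac{(2.83+2+1.32)^2+13.1\cdot1.32^2}{100-14.41}<0.71<\sin^2\frac\pi3 .$$

Thus (18) and the strong sector condition hold with $\varphi=\pi/3$.

Consequently, $k\sigma_2\ge1/2$ gives exponential stability for every $n$ and all positive $\beta,\tau_v,\tau_p,\tau_d$. The region of attraction contains every state with angle spread at most $1.2$ rad and $\tau_\Omega|\Omega|_\circ\le0.05$, with no restriction on $v,\lambda,\zeta$.

## VI. Conclusion

Under a sector condition, the controller of [1] does not need fast dual dynamics once $k\sigma_2\ge(\sec\varphi-1)/2$, provided the primal dynamics are fast. Under the strong condition, its three time constants need no separation at all. The results are global for linearized power flow under the original LMI and a bound on $\tau_\Omega$. For exact lossy power flow, they hold on an explicit region under the inequalities of Theorem 2 and Proposition 1.

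The threshold is sharp over the class of networks with a given angle, and a particular network may need less gain. We have not proved sharpness for the reduced model when $\varphi<\pi/3$. Condition (18) is only sufficient and can be conservative for ill-conditioned networks. Communication delays and line dynamics are not modeled.
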